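# The Detection Boundary for Cross-Sectional Dependence under Linear Restrictions on Serial Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much must be known about serial correlation before cross-sectional independence can be tested in an $n\times T$ Gaussian panel. The temporal covariance matrix is unknown, apart from eigenvalue bounds and $q$ linear restrictions, such as those implied by stationarity, finite dependence, or constant variance. Only the number of restrictions matters. For every set of restrictions and every relation between $n$ and $T$, the minimax boundary for the sum $s$ of squared population correlations is of order $\min\{n,\,n/\sqrt q,\,n^2/T\}$. When $T$ is proportional to $n$ and $q\to\infty$, the envelope of worst-case power is asymptotically $\Phi(s\sqrt{q/2}/n-z_\alpha)$. A feasible LM test, which is a test of overidentifying restrictions, attains it at any chosen temporal covariance matrix. For fixed $T$, one test attains the corresponding envelope at all temporal covariance matrices. Under proportional growth, this can be impossible.

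## 1. Introduction

Sums of squared sample correlations have been used to test cross-sectional independence since Breusch and Pagan (1980). With serially independent data, their behavior in high dimensions is well understood. Schott (2005) gives the null limit. Cai and Ma (2013) show that $n/T$ is the minimax boundary, in squared Frobenius norm, for testing an identity covariance matrix. Hansen, Ploberger, and Tong (2026) study local optimality against dense alternatives. Hounyo, Kao, and Kim (2026) allow a stationary temporal covariance matrix $\Gamma$ and find the detection boundary of an oracle LM test, which is given the spectral moments of $\Gamma$.

These results do not say what can be detected when $\Gamma$ is only partly known. Some knowledge is needed. Efron (2009) shows that correlation among the rows of a data matrix produces apparent correlation among its columns, and Hoff (2016) shows that invariant tests are of no use when both covariance matrices are unrestricted. Chen and Liu (2018) obtain minimax results for a maximum-type test in the separable model, but they do not address many individually weak correlations. To our knowledge, no earlier result relates detectability to the amount of structure imposed on $\Gamma$.

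We suppose that $\Gamma$ lies in a known linear space of symmetric matrices with codimension $q$. The space is otherwise arbitrary. It may have more free parameters than the panel has entries. The signal is $s=\|R_*-I_n\|_F^2$, where $R_*$ is the population cross-sectional correlation matrix.

Our main results are the minimax boundary and the power envelope,
$$
s_*=\min\Big\{n,\ \frac n{\sqrt q},\ \frac{n^2}T\Big\},\qquad \Phi\Big(\frac sn\sqrt{\frac q2}-z_\alpha\Big).
$$
The mechanism is overdispersion. Each restriction on $\Gamma$ gives a sample moment whose mean is zero whether or not the units are independent. Cross-sectional dependence multiplies the variances of these $q$ moments by $1+s/n$. We prove that, against the least favorable alternatives, the rest of the panel adds nothing.

The optimal test is therefore a test of overidentifying restrictions in the sense of Sargan (1958) and Hansen (1982). Sarafidis, Yamagata, and Robertson (2009) also use such a test for cross-sectional dependence. In their model, dependence invalidates the moment conditions, whereas here the conditions remain true.

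Section 2 defines the model and the statistic, and Section 3 derives its distribution. Section 4 contains the optimality results, and Section 5 discusses their limits. Most proofs are deferred to the Appendix.

## 2. Model and Test Statistic

### 2.1 Model Specification

We observe the $n\times T$ matrix
$$
X=U^{1/2}Z\Gamma^{1/2},
$$
with rows $x_1',\dots,x_n'$, where $U$ and $\Gamma$ are positive definite. Equip the symmetric $T\times T$ matrices with the inner product $\langle A,B\rangle=\operatorname{Tr}(AB)$.

It is known that $\Gamma$ belongs to a subspace $\mathcal L$. Let $A_1,\dots,A_q$ be an orthonormal basis of $\mathcal L^\perp$, and let $P$ be the orthogonal projection onto $\mathcal L^\perp$. The restrictions are $\operatorname{Tr}(A_a\Gamma)=0$ for $a\le q$.

We assume that $I_T\in\mathcal L$. This is a normalization. For any positive definite $\Gamma_0\in\mathcal L$, we may replace $X$ by $X\Gamma_0^{-1/2}$ and $\mathcal L$ by $\Gamma_0^{-1/2}\mathcal L\Gamma_0^{-1/2}$ without changing $q$. We call this *using the working matrix* $\Gamma_0$.

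### 2.2 Hypotheses and Test Statistic

Let $R_*=(\rho_{ij})$ be the correlation matrix of $U$, and put $s=s(U)=\sum_{i\ne j}\rho_{ij}^2$. The null hypothesis is $H_0:s=0$. Define
$$
y_i=P(x_ix_i'),\qquad k_{ij}=\langle y_i,y_j\rangle,\qquad w_i=T/\|x_i\|^2,
$$
and
$$
J_0=\sum_{i\ne j}k_{ij},\qquad J=\sum_{i\ne j}w_iw_jk_{ij},\qquad \hat\sigma^2=2\sum_{i\ne j}\min\{(w_iw_jk_{ij})^2,\,nq\}.
$$
The test rejects when $LM_{\mathcal L}=J/\hat\sigma$ exceeds $z_\alpha$, the upper $\alpha$ quantile of $N(0,1)$. Deleting the terms $i=j$ is a device of Chen and Qin (2010) and Chao et al. (2014). The cap $nq$ prevents a few strongly correlated pairs from inflating $\hat\sigma$.

Three cases show the connection with the sample correlations $r_{ij}$.

- If $\mathcal L$ consists of multiples of $I_T$, then $J=T^2\sum_{i\ne j}(r_{ij}^2-1/T)$. This is the known-mean numerator of Schott's statistic.
- If $\mathcal L$ consists of all symmetric Toeplitz matrices and $\hat\rho_i(h)$ denotes the uncentered sample autocorrelation of unit $i$, then
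$$
J=T^2\sum_{i\ne j}\Big\{r_{ij}^2-\sum_{|h|<T}\frac{\hat\rho_i(h)\hat\rho_j(h)}{T-|h|}\Big\}.
$$
The subtracted term is a variance estimator of the type proposed by Clifford, Richardson, and Hémon (1989).
- If only the diagonal of $\Gamma$ is known to be constant, then $J=\sum_{i\ne j}\sum_t(w_ix_{it}^2-1)(w_jx_{jt}^2-1)$. This sums the covariances of the *squared* data.

### 2.3 Assumptions

Limits are taken as $n\to\infty$, and $T$, $\mathcal L$, $U$, and $\Gamma$ may depend on $n$. Fix $\kappa>1$ and define
$$
\mathcal G(\kappa)=\{\Gamma\in\mathcal L:\kappa^{-1}I_T\preceq\Gamma\preceq\kappa I_T\},\qquad
\mathcal U=\{U\succ0:\min_iU_{ii}\ge\kappa^{-1},\ \|U\|_{op}\le\kappa\}.
$$

**Assumption 1.** The entries of $Z$ are independent standard normal variables.

**Assumption 2.** $\Gamma\in\mathcal G(\kappa)$ and $U\in\mathcal U$.

**Assumption 3.** $T/n\to\lambda_0\in(0,\infty)$ and $q\to\infty$.

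Assumptions 1 and 2 hold throughout. Assumption 3 is used only where stated.

## 3. Main Results

### 3.1 Mean and variance

Let $\Omega$ be the $q\times q$ matrix with entries $\operatorname{Tr}(A_a\Gamma A_b\Gamma)$. Its eigenvalues lie in $[\kappa^{-2},\kappa^2]$.

**Lemma 1 (Moments).** *For all $n$, $T$, and $q\ge1$,*
$$
\mathbb EJ_0=2\operatorname{Tr}(\Omega)\sum_{i\ne j}U_{ij}^2,\qquad
\operatorname{Var}J_0=8(\operatorname{Tr}U^2)^2\operatorname{Tr}(\Omega^2)\{1+O(n^{-1/2})\}+O(sqT).
$$
*If $q\to\infty$ and $sT=o(n^2)$, then $(J_0-\mathbb EJ_0)/(\operatorname{Var}J_0)^{1/2}\to_dN(0,1)$.*

Rescaling the rows of $X$ does not change $LM_{\mathcal L}$. To study it, we may therefore take $U=R_*$ and $\operatorname{Tr}\Gamma=T$, at the cost of replacing $\kappa$ by $\kappa^2$.

**Lemma 2 (Normalization and Scaling).** *Under Assumption 3 and this normalization, with $b_n=n\sqrt q+sq$,*
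$$
J=J_0+o_P(b_n),\qquad \hat\sigma=n\{8\operatorname{Tr}(\Omega^2)\}^{1/2}+o_P(b_n).
$$

### 3.2 Central limit theorem

Define
$$
q_\Gamma=\frac{(\operatorname{Tr}\Omega)^2}{\operatorname{Tr}(\Omega^2)},\qquad \Delta_n=\frac sn\sqrt{\frac{q_\Gamma}2}.
$$
Then $\kappa^{-4}q\le q_\Gamma\le q$, and $q_\Gamma=q$ when $\Gamma=I_T$.

**Theorem 1 (CLT).** *Let Assumption 3 hold. If $\Delta_n=O(1)$, and in particular under $H_0$, then $LM_{\mathcal L}-\Delta_n\to_dN(0,1)$. If $\Delta_n\to\infty$, then $LM_{\mathcal L}\to\infty$ in probability.*

The theorem holds along every admissible parameter sequence, so the size is controlled uniformly. A misspecified working matrix costs only a constant factor in $\Delta_n$.

**Remark 1 (Relation to Hounyo, Kao, and Kim).** Write $\lambda=T/n$, $\tau_j=\operatorname{Tr}(\Gamma^j)/T$ with $\tau_1=1$, and $K=\tau_4-2\tau_2\tau_3+\tau_2^3$. The matrix $\Omega$ is the compression of $H\mapsto\Gamma H\Gamma$ to $\mathcal L^\perp$. Hence
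$$
\operatorname{Tr}(\Omega^j)=T^2\tau_j^2/2+O(T+\dim\mathcal L),\qquad j=1,2.
$$
Under stationarity, or whenever $\dim\mathcal L=o(T^2)$, this gives $\Delta_n\sim\lambda s/(2\tau_2)$. Their Theorem 2 gives the oracle test the smaller noncentrality $\lambda s/\{2(\tau_2^2+2K/\lambda)^{1/2}\}$. The comparison agrees with their heuristic argument that an estimated centering absorbs the term in $K$.

## 4. Power of the LM Test

A sequence of tests $\psi=\psi_n(X)\in[0,1]$ has *level* $\alpha\in(0,1)$ if
$$
\limsup_n\ \sup\{\mathbb E_{U,\Gamma}\psi:\ U\in\mathcal U\text{ diagonal},\ \Gamma\in\mathcal G(\kappa)\}\le\alpha .
$$
Its worst-case power at $\Gamma$ is
$$
\beta_n(\psi;s_n,\Gamma)=\inf\{\mathbb E_{U,\Gamma}\psi:\ U\in\mathcal U,\ s(U)\ge s_n\}.
$$
Throughout this section, $\kappa_0\in(1,\kappa)$ is fixed.

### 4.1 The Power Envelope

**Theorem 2 (Power Envelope).** *Suppose that $q\to\infty$, $T=o(n\sqrt q)$, and $(s_n/n)\sqrt{q/2}\to\Delta\in(0,\infty)$. Let $\Gamma_0\in\mathcal G(\kappa_0)$.*

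*(a) Every test of level $\alpha$ satisfies $\limsup_n\beta_n(\psi;s_n,\Gamma_0)\le\Phi(\Delta-z_\alpha)$.*

*(b) Under Assumption 3, the test $LM_{\mathcal L}$ with working matrix $\Gamma_0$ has level $\alpha$, and its worst-case power at $\Gamma_0$ converges to $\Phi(\Delta-z_\alpha)$.*

The proof begins with an exact identity. It is in the spirit of Efron (2009) and of the two mixture representations of the matrix $t$ distribution (Dawid, 1981).

**Lemma 3 (Exchange of Dimensions).** *Let $m=\max(n,T)$. Let $V$ be a random positive definite $m\times m$ matrix, independent of $Z$, whose law is invariant under orthogonal conjugation. Let $U$ and $A$ be its leading $n\times n$ and $T\times T$ blocks. Then $U^{1/2}Z$ and $ZA^{1/2}$ have the same law.*

**Proof.** At an $n\times T$ matrix $\Theta$, the characteristic functions are $\mathbb E\exp\{-\operatorname{Tr}(U\Theta\Theta')/2\}$ and $\mathbb E\exp\{-\operatorname{Tr}(A\Theta'\Theta)/2\}$. After padding with zeros to order $m$, the matrices $\Theta\Theta'$ and $\Theta'\Theta$ are orthogonally similar. ∎

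We apply the lemma with $V-I_m$ Gaussian. Then $A$ splits into independent components in $\mathcal L$ and $\mathcal L^\perp$. The first is a legitimate temporal covariance matrix under $H_0$. Only the second, which has $q$ coordinates, is evidence against $H_0$.

**Remark 2 (Interpretation of Theorem 2).** A unit noncentrality requires $s=n\sqrt{2/q}$.

| What is known about $\Gamma$ | $q$ | Required signal, to first order |
|---|---|---|
| Everything except scale | $T(T+1)/2-1$ | $2n/T$ |
| Stationarity | $T(T-1)/2$ | $2n/T$ |
| Zero covariance beyond lag $h$ | $(T-h)(T-h-1)/2$ | $2n/(T-h)$ |
| The two halves of the sample are uncorrelated | $T^2/4$ | $2\sqrt2\,n/T$ |
| Constant variance | $T-1$ | $n\sqrt{2/T}$ |
| The first period is uncorrelated with the others | $T-1$ | $n\sqrt{2/T}$ |

Linearity matters. By Remark 1, the oracle test, which is given only $\tau_2,\tau_3,\tau_4$, has the noncentrality of about $T^2/\{2(\tau_2^2+2K/\lambda)\}$ optimally used linear restrictions. No collection of $o(T^2)$ linear restrictions can replace these three nonlinear ones.

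### 4.2 The Detection Boundary

The next result places no condition on $T$ or $q$. Put $s_*=\min\{n,\,n/\sqrt q,\,n^2/T\}$, with $n/0=\infty$.

**Theorem 3 (Detection Boundary).**

*(a) If $s_n/s_*\to\infty$, there is a test whose size tends to zero and for which $\inf_{\Gamma\in\mathcal G(\kappa)}\beta_n(\psi;s_n,\Gamma)\to1$.*

*(b) For every $\delta>0$ there is $c=c(\delta,\kappa)>0$ with the following property. If $s_n\le cs_*$, every test of level $\alpha$ satisfies $\limsup_n\beta_n(\psi;s_n,I_T)\le\alpha+\delta$.*

Since $s(U)=O(n)$ on $\mathcal U$, part (a) has content only when $s_*=o(n)$. Uniform consistency against all alternatives with $s/n$ bounded away from zero is thus possible if and only if $q+T/n\to\infty$. When $T\ge n\sqrt q$, the restrictions do not improve on the rate given by the eigenvalue bounds alone.

### 4.3 Adaptation

The test in Theorem 2(b) depends on $\Gamma_0$. In short panels, the usual estimated weighting matrix removes this dependence. Regard $y_i$ as a vector in $\mathbb R^q$, put $Y=\sum_iy_i$, and define
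$$
\mathcal J=Y'\Big(\sum_iy_iy_i'\Big)^{-1}Y,\qquad \bar\phi(U)=\frac{\operatorname{Tr}(U^2)}{\sum_iU_{ii}^2}.
$$
When the variances are equal, $\bar\phi(U)=1+s/n$. Let $\chi^2_{q,\alpha}$ be the upper $\alpha$ quantile of $\chi_q^2$.

**Proposition 1 (Short Panels).** *Fix $T$, a space $\mathcal L$ with $q\ge1$, and $\varphi>1$, and let $\kappa\ge3\varphi$. At each fixed $\Gamma_0\in\mathcal G(\kappa_0)$, the worst-case power of a level-$\alpha$ test over $\{U\in\mathcal U:\bar\phi(U)\ge\varphi\}$ is asymptotically at most $\Pr(\varphi\chi_q^2>\chi^2_{q,\alpha})$. The test that rejects when $\mathcal J>\chi^2_{q,\alpha}$ has level $\alpha$ and attains this bound at every such $\Gamma_0$.*

Under proportional growth there need not be any such test.

**Proposition 2 (Failure of Adaptation).** *Let $\mathcal L=\{\Gamma:\Gamma_{1t}=0\text{ for }t\ge2\}$. Under Assumption 3, with $s_n$ as in Theorem 2, every test of level $\alpha$ satisfies*
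$$
\limsup_n\inf_{\Gamma\in\mathcal G(\kappa_0)}\beta_n(\psi;s_n,\Gamma)<\Phi(\Delta-z_\alpha).
$$

The dependence on $\Gamma_0$ in Theorem 2(b) therefore cannot be removed in general, however close $\kappa_0$ is to one.

## 5. Conclusion and Discussion

Under linear restrictions on serial correlation, both the detection boundary and the power envelope depend on the restrictions only through their number. The optimal test measures the overdispersion of the corresponding sample moments. A rejection is thus evidence against the temporal model and cross-sectional independence jointly.

The bounds concern worst-case power. A test aimed at a known pattern of dependence can do better against that pattern. The results are asymptotic, they assume a separable Gaussian model, and we report no simulations. Two questions remain open: which spaces $\mathcal L$ permit adaptation, and what the sharp constant is when $T$ is of order $n\sqrt q$ or larger.

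## Appendix

The constants $C$ and $c$ depend only on $\kappa$ and, where Assumption 3 is used, on $\lambda_0$. We write $\circ$ for the entrywise product and $:\!\cdot\!:$ for the Wick product.

We use Wick's formula, Mehler's formula, hypercontractivity, Gaussian concentration, and the Gaussian Poincaré inequality, together with the following results.

**(F1)** Unit-variance variables in a fixed Wiener chaos converge to $N(0,1)$ if all nontrivial contractions of their symmetric kernels with themselves tend to zero in norm (Nualart & Peccati, 2005).

**(F2)** The absolute correlation between functions of two jointly Gaussian vectors is at most the first canonical correlation of the vectors (Janson, 1997, Chap. 10).

**(F3)** A standard Gaussian law conditioned on a convex set satisfies the Gaussian logarithmic Sobolev inequality (Bobkov & Ledoux, 2000). Consequently, $\mathbb Ee^{f-\mathbb Ef}\le\mathbb Ee^{\|\nabla f\|^2}$ under this law (Bobkov & Götze, 1999).

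### A. Proof of Lemma 1

*Step 1: Chaos decomposition.* Put $v_i=\Gamma^{-1/2}x_i$, $B_a=\Gamma^{1/2}A_a\Gamma^{1/2}$, and $M=\sum_aB_a^2$. Then $\operatorname{Cov}(v_i,v_j)=U_{ij}I_T$, $\operatorname{Tr}B_a=0$, and
$$
k_{ij}=\sum_a(v_i'B_av_i)(v_j'B_av_j).
$$
Wick's formula gives $k_{ij}=k^{(0)}_{ij}+k^{(2)}_{ij}+k^{(4)}_{ij}$, with orthogonal terms
$$
k^{(0)}_{ij}=2U_{ij}^2\operatorname{Tr}\Omega,\qquad k^{(2)}_{ij}=4U_{ij}:\!v_i'Mv_j\!:,\qquad k^{(4)}_{ij}=\sum_a:\!(v_i'B_av_i)(v_j'B_av_j)\!:.
$$
This proves the formula for the mean.

*Step 2: Weighted sums.* The squares of the elements of an orthonormal basis of all symmetric matrices sum to $(T+1)I_T/2$. Hence $\|M\|_{op}\le CT$, and $\operatorname{Tr}(M^2)\le CT\operatorname{Tr}\Omega\le CqT$. For a deterministic symmetric matrix $W$,
$$
\mathbb E\Big(\sum_{i,j}W_{ij}k^{(2)}_{ij}\Big)^2=32\operatorname{Tr}(M^2)\operatorname{Tr}[\{(W\circ U)U\}^2]\le CqT\|W\circ U\|_F^2. \tag{A.1}
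$$

Let $u_i=U^{1/2}e_i$. As a polynomial in $Z$, the sum $\sum W_{ij}k^{(4)}_{ij}$ has an unsymmetrized kernel equal to the product of two four-index tensors,
$$
\sum_{i,j}W_{ij}(u_iu_i')\otimes(u_ju_j')\qquad\text{and}\qquad\mathcal B=\sum_aB_a\otimes B_a.
$$
The first has norm at most $\|U\circ U\|_{op}\|W\|_F$, and $\|\mathcal B\|^2=\operatorname{Tr}(\Omega^2)$. Therefore
$$
\mathbb E\Big(\sum_{i,j}W_{ij}k^{(4)}_{ij}\Big)^2\le Cq\|W\|_F^2. \tag{A.2}
$$

*Step 3: Variance.* Counting the 24 pairings gives
$$
\mathbb Ek^{(4)}_{ij}k^{(4)}_{lr}=4\operatorname{Tr}(\Omega^2)(U_{il}^2U_{jr}^2+U_{ir}^2U_{jl}^2)+16\,t\,U_{il}U_{ir}U_{jl}U_{jr}, \tag{A.3}
$$
where $t=\sum_{a,b}\operatorname{Tr}(B_aB_bB_aB_b)$. Since $t$ is the inner product of $\mathcal B$ with a rearrangement of itself, $|t|\le\operatorname{Tr}(\Omega^2)$.

Let $Q=\sum_{i,j}k^{(4)}_{ij}$, including the terms $i=j$. By (A.3),
$$
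\operatorname{Var}Q=8(\operatorname{Tr}U^2)^2\operatorname{Tr}(\Omega^2)+16t\operatorname{Tr}(U^4).
$$
The first term is of exact order $n^2q$, and the second is $O(nq)$. By (A.2), the terms $i=j$ have total variance $O(nq)$. By (A.1), the second-chaos part of $J_0$ has variance $O(sqT)$. The variance formula follows.

*Step 4: Normality.* If $sT=o(n^2)$, it suffices to treat $Q$. Its kernel $f$ is the product of $U\otimes U$ and $\mathcal B$, and $\|f\|\asymp n\sqrt q$. Split the four indices into two nonempty groups and regard $f$ as a matrix. Its operator norm is the product of those of the two factors.

For the split $\{1,2\}\mid\{3,4\}$, this norm is $\|U\|_F^2\|\Omega\|_{op}=O(n)$. For every other split, it is at most $\|U\|_{op}\|U\|_F\|\mathcal B\|=O(\sqrt{nq})$. Both bounds are $o(\|f\|)$.

Each contraction of the symmetrized kernel is an average of products of two such matrices. Its norm is therefore $o(\|f\|^2)$, and (F1) applies. ∎

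### B. Proofs of Lemma 2 and Theorem 1

Since $\sqrt q\le T\le Cn$, we have $sq^2=O(b_n^2)$ and $sqT=o(b_n^2)$. Also, $\sum_j\rho_{ij}^2\le C$ for each $i$. Apply (A.1) and (A.2), with the formula for $k^{(0)}_{ij}$, to single pairs and to single rows. This gives
$$
\sum_{i\ne j}\mathbb Ek_{ij}^2+\sum_i\mathbb E\Big(\sum_{j\ne i}k_{ij}\Big)^2\le C(sq^2+sqT+n^2q)\le Cb_n^2. \tag{B.1}
$$

*Step 1: Truncation.* Put $\delta=T^{-1/3}$. Let $\omega(x)=1/x$ on $[1-\delta,1+\delta]$, extended continuously by constants. Gaussian concentration and a union bound show that $w_i=\omega(\|x_i\|^2/T)$ for all $i$, with probability tending to one.

We use these truncated weights from now on. They satisfy $|w_i-1|\le2\delta$ and $\|\nabla w_i\|^2\le C/T$. Put $g_i=(w_i-1)y_i$ and
$$
F=J-J_0=\sum_{i\ne j}\{2\langle g_i,y_j\rangle+\langle g_i,g_j\rangle\}.
$$

*Step 2: Mean of $F$.* Gaussian integration by parts gives
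$$
\mathbb E(w_ix_ix_i')=\Gamma\,\mathbb Ew_i+\frac2T\Gamma\,\mathbb E\{\dot\omega(\|x_i\|^2/T)x_ix_i'\},
$$
where $\dot\omega$ is the derivative of $\omega$. The first term is annihilated by $P$, and the second has operator norm $O(1/T)$. Since $\mathbb Ey_i=0$, it follows that $\|\mathbb Eg_i\|_F^2\le C/T$.

Both $y_i$ and $g_i$ are even functions of $x_i$, with $\mathbb E\|y_i\|_F^2\le Cq$ and $\mathbb E\|g_i\|_F^2\le C\delta^2q$. Mehler's formula therefore gives
$$
|\mathbb E\langle g_i,y_j\rangle|\le C\delta q\rho_{ij}^2,\qquad |\mathbb E\langle g_i,g_j\rangle|\le C/T+C\delta^2q\rho_{ij}^2. \tag{B.2}
$$
Thus $|\mathbb EF|\le C(\delta sq+n^2/T)=o(b_n)$.

*Step 3: Variance of $F$.* Write $Y=\sum_jy_j$ and $\bar G=\sum_jg_j$. Differentiation gives
$$
\nabla_{x_i}F=4H_ix_i+2\Big(\sum_{j\ne i}w_jk_{ij}\Big)\nabla w_i,\qquad H_i=(w_i-1)Y+w_i\bar G-(w_i^2-1)y_i.
$$
For the first term,
$$
\sum_i\|H_ix_i\|^2\le C\|X\|_{op}^2\Big(\delta^2\|Y\|_F^2+\|\bar G\|_F^2+\delta^2\sum_i\|y_i\|_F^2\Big).
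$$
We have $\mathbb E\|Y\|_F^2=2\operatorname{Tr}(U^2)\operatorname{Tr}\Omega\le Cnq$. By (B.2), the bracket therefore has expectation $O(\delta^2nq+n)$.

Outside an event of probability $e^{-cn}$, we have $\|X\|_{op}^2\le Cn$. That event is negligible, because all the variables have polynomially bounded moments. Hence $\sum_i\mathbb E\|H_ix_i\|^2=o(n^2q)$.

For the second term, write $w_j=1+(w_j-1)$. Cauchy–Schwarz and (B.1) bound its total second moment by $CT^{-1}(1+\delta^2n)b_n^2=o(b_n^2)$. The covariance matrix of $X$ has bounded operator norm, so the Poincaré inequality yields $\operatorname{Var}F=o(b_n^2)$. This proves the first assertion of Lemma 2.

*Step 4: Scaling.* Let $h(x)=\min(|x|,\sqrt{nq})$. For an array $a$, put $N(a)^2=\sum_{i\ne j}h(a_{ij})^2$. The function $N$ satisfies the triangle inequality, and $\hat\sigma=\{1+o_P(1)\}\sqrt2\,N(k)$. Moreover,
$$
N(k^{(0)})^2\le C\sqrt{nq}\,sq=o(b_n^2),\qquad \mathbb EN(k^{(2)})^2\le CsqT=o(b_n^2).
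$$

By (A.3), $\mathbb E(k^{(4)}_{ij})^2=4\operatorname{Tr}(\Omega^2)\{1+O(\rho_{ij}^2)\}$. Hypercontractivity gives $\mathbb E(k^{(4)}_{ij})^4\le Cq^2$. The cap therefore changes $(k_{ij}^{(4)})^2$ by $O(q/n)$ in $L^1$.

For two disjoint pairs, (F2) bounds the covariance of the squares by $Cq^2$ times the largest absolute correlation among the four units. Since $\sum_{i\ne j}|\rho_{ij}|\le Cn^{3/2}$, and only $O(n^3)$ pairs of pairs overlap,
$$
\operatorname{Var}\sum_{i\ne j}(k^{(4)}_{ij})^2=O(q^2n^{7/2}).
$$
Hence $N(k^{(4)})^2=4n^2\operatorname{Tr}(\Omega^2)\{1+o_P(1)\}$, which completes the proof of Lemma 2. ∎

**Proof of Theorem 1.** If $\Delta_n=O(1)$, then $s=O(n/\sqrt q)$. Thus $sT=o(n^2)$, $\operatorname{Tr}(U^2)=n+s\sim n$, and $b_n=O(n\sqrt q)$. Lemmas 1 and 2 give the normal limit.

If $\Delta_n\to\infty$, the same lemmas give $J=2s\operatorname{Tr}\Omega+o_P(sq)$ and $\hat\sigma=o_P(sq)$. ∎

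### C. Proof of Theorem 2

Using the working matrix $\Gamma_0$, we may assume that $\Gamma_0=I_T$. For this theorem, the null matrices constructed below converge to $I_T$ in operator norm. Since $\kappa_0<\kappa$, they eventually correspond to elements of the original class $\mathcal G(\kappa)$.

*Step 1: Least favorable distributions.* Let $\theta>0$, and put
$$
m=\max(n,T),\qquad \varepsilon^2=2\theta/n,\qquad \eta=3\varepsilon\sqrt m.
$$
Thus $\eta^2=18\theta m/n\ge18\theta$. We suppose that $\eta$ is small.

Let $G$ be a standard Gaussian vector in the space of symmetric $m\times m$ matrices. Its diagonal entries have variance 1 and its other entries have variance $1/2$. Let $G_n$ and $G_T$ be its leading blocks, and define
$$
U=I_n+\varepsilon G_n,\qquad H=PG_T,\qquad \Gamma=I_T+\varepsilon(G_T-H)\in\mathcal L.
$$
The matrices $H$ and $\Gamma$ are independent.

We have $\mathbb E\|G\|_{op}\le2\sqrt m$. By Jensen's inequality, the same bound holds for $H$ and $G_T-H$. Each of the three norms therefore exceeds $3\sqrt m$ with probability at most $e^{-m/2}$.

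Condition $H$ and $G_T-H$ separately on having norm at most $3\sqrt m$, which preserves their independence. Define two laws for $(\Gamma,X)$:
$$
Q_0:\ X=Z\Gamma^{1/2},\qquad Q_1:\ X=Z(\Gamma+\varepsilon H)^{1/2}.
$$
Write $\mathbb E_0$ and $\mathbb E_1$ for the expectations, and put $L=dQ_1/dQ_0$. Since $\|\Gamma-I_T\|_{op}\le\eta$, the law of $X$ under $Q_0$ is a mixture of null laws.

Apply Lemma 3 to $I_m+\varepsilon G$, conditioned on $\|G\|_{op}\le3\sqrt m$. The law of $X$ under $Q_1$ is then within $3e^{-m/2}$ in total variation of the law of $U^{1/2}Z$. Here $\|U-I_n\|_{op}\le\eta$, so $U\in\mathcal U$.

Furthermore, $\sum_{i\ne j}U_{ij}^2=\theta n\{1+O_P(n^{-1})\}$ and $\max_i|U_{ii}-1|=O_P(\sqrt{\log n/n})$. If $\theta\ge(1+n^{-1/4})s_n/n$, then $s(U)\ge s_n$ with probability tending to one. Every test of level $\alpha$ consequently satisfies
$$
\mathbb E_0\psi\le\alpha+o(1),\qquad \beta_n(\psi;s_n,I_T)\le\mathbb E_1\psi+o(1). \tag{C.1}
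$$

*Step 2: Second moment.*

**Lemma C.1.** *There are absolute constants $c_0,C>0$ such that:*

*(a) if $\max(\eta,\theta\sqrt q)\le c_0$, then $\mathbb E_0L^2\le\exp(C\theta^2q)+o(1)$;*

*(b) if $\eta\to0$ and $\theta\sqrt{q/2}\to\Delta<\infty$, then $\limsup_n\mathbb E_0L^2\le\exp(\Delta^2)$.*

**Proof.** If $q=0$, then $L=1$. Otherwise, fix $\Gamma$; all bounds below are uniform in $\Gamma$. Put $E_a=\Gamma^{-1/2}A_a\Gamma^{-1/2}$, and let $D$ be the Gram matrix of the $E_a$. Its eigenvalues lie in $[(1+\eta)^{-2},(1-\eta)^{-2}]$.

Let $g_1,g_2$ be independent $N(0,I_q)$ vectors, and put $F_i=\sum_ag_{ia}E_a$. Write $\mathbb E_*$ for expectation conditional on the convex event
$$
\Big\|\sum_ag_{ia}A_a\Big\|_{op}\le3\sqrt m,\qquad i=1,2.
$$
On this event, $\varepsilon\|F_i\|_{op}\le2\eta$. Evaluating the Gaussian integral gives
$$
\mathbb E_0(L^2\mid\Gamma)=\mathbb E_*\det(I_T-\varepsilon^2F_1F_2)^{-n/2}=\mathbb E_*\exp(\theta g_1'Dg_2+r), \tag{C.2}
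$$
where
$$
r=\frac n2\sum_{k\ge2}\frac{\varepsilon^{2k}}k\operatorname{Tr}\{(F_1F_2)^k\}.
$$

We first show that $\mathbb E_*r\to0$. Put $N_j=F_2(F_1F_2)^{j-1}$ and $\Psi(N)=\sum_aE_aNE_a$. Integration by parts in $g_1$, without conditioning, gives
$$
\mathbb E\operatorname{Tr}\{(F_1F_2)^k\}=\sum_{j=1}^{k-1}\mathbb E\langle N_j,\Psi(N_{k-j})\rangle. \tag{C.3}
$$
Whatever the space $\mathcal L$, the squared Hilbert–Schmidt norm of $\Psi$ is at most $\|\sum_aE_a\otimes E_a\|_F^2=\operatorname{Tr}(D^2)\le Cq$.

Let $\varrho=\max_i\|F_i\|_{op}$. Gaussian concentration gives $\mathbb E\varrho^p\le(Cm)^{p/2}$ for $p\le8m$. For $j\le m$, the inequality $\|N_j\|_F\le\varrho^{2j-2}\|F_2\|_F$ then implies
$$
\mathbb E\|N_j\|_F^2\le Cq(Cm)^{2j-2}.
$$

The matrix $N_j$ is an odd function of $(g_1,g_2)$, so it has mean zero. Its derivative has norm at most $Cj\varrho^{2j-2}$. By the Poincaré inequality, its covariance operator has norm at most $Cj^2(Cm)^{2j-2}$. Multiplying by the squared Hilbert–Schmidt norm of $\Psi$, we obtain
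$$
\mathbb E\|\Psi(N_j)\|_F^2\le Cqj^2(Cm)^{2j-2}.
$$

By Cauchy–Schwarz, (C.3) is at most $Cqk^2(Cm)^{k-2}$ in absolute value for $2\le k\le m$. The sum of the terms of $r$ with $k\le m$ therefore has unconditional mean bounded in absolute value by
$$
Cn\varepsilon^4q\sum_{k\ge2}k(C\eta^2)^{k-2}=O(\theta^2q/n)=o(1).
$$
This partial sum has $L^2$ norm $O(nT)$, so conditioning changes its mean by $O(m^2e^{-m/4})$. On the conditioning event, the remaining terms total $O\{nT(2\eta)^{2m}\}$. Hence $\mathbb E_*r\to0$.

On the same event, termwise differentiation gives
$$
\|\nabla r\|^2\le C\theta^2\eta^4(\|g_1\|^2+\|g_2\|^2).
$$
Fix $p>0$. By (F3) and direct Gaussian integration,
$$
\mathbb E_*e^{pr}\le\{1+o(1)\}(1-Cp^2\theta^2\eta^4)^{-q},\qquad
\mathbb E_*e^{p\theta g_1'Dg_2}\le\{1+o(1)\}\det(I_q-p^2\theta^2D^2)^{-1/2},
$$
provided that $p\theta$ is small.

Part (a) follows from (C.2) and Cauchy–Schwarz. In case (b), the two bounds converge to $1$ and $\exp(p^2\Delta^2)$ for every fixed $p$. Hölder's inequality then gives $\limsup_n\mathbb E_0L^2\le\exp(p\Delta^2)$ for every $p>1$. Let $p\downarrow1$. ∎

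*Step 3: The likelihood ratio.* We identify $L$ from its second moment, following Janson's method as presented by Banerjee and Ma (2018).

Take $\theta=(1+n^{-1/4})s_n/n$. Then $\eta\to0$, because $m=o(n\sqrt q)$. Put $\xi=J_0/(n\sqrt{8q})$. Lemma 1, applied conditionally on $\Gamma$, gives $\xi\to_dN(0,1)$ under $Q_0$. Applied to $U^{1/2}Z$ conditionally on $U$, it gives $\xi\to_dN(\Delta,1)$ under $Q_1$.

Let $\ell(x)=\exp(\Delta x-\Delta^2/2)$ and $\ell_b=\min(\ell,b)$, and let $\zeta\sim N(0,1)$. By Lemma C.1(b),
$$
\mathbb E_0\{L-\ell_b(\xi)\}^2=\mathbb E_0L^2-2\mathbb E_1\ell_b(\xi)+\mathbb E_0\ell_b(\xi)^2\le\mathbb E\{\ell(\zeta)-\ell_b(\zeta)\}^2+o(1).
$$
Letting $b\to\infty$ shows that $L-\ell(\xi)\to0$ in $Q_0$-probability. The sequence $L$ is also uniformly integrable.

*Step 4: Assembly.* Put $\psi^*=1\{\xi>z_\alpha\}$ and $a=\ell(z_\alpha)$. By (C.1) and Step 3,
$$
\begin{aligned}
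\Phi(\Delta-z_\alpha)-\beta_n(\psi;s_n,I_T)&\ge\mathbb E_0\{(\psi^*-\psi)(L-a)\}-o(1)\\
&\ge\mathbb E_0\big[|\psi^*-\psi|\min\{1,|\ell(\xi)-a|\}\big]-o(1).
\end{aligned} \tag{C.4}
$$
The last expectation is nonnegative, which proves (a).

For (b), apply Theorem 1 to the transformed data along arbitrary parameter sequences. It gives the level. Since $q_\Gamma=q$ at the working matrix, it also gives the matching lower bound on power. ∎

### D. Proof of Theorem 3

*(a)* Suppose first that $s_*=n/\sqrt q$, so that $T\le n\sqrt q$. By Lemma 1, $\mathbb EJ_0\ge2\kappa^{-4}sq$, with $\mathbb EJ_0=0$ under $H_0$. Also, $\operatorname{Var}J_0\le C(n^2q+sqT)$.

Reject when $J_0>\kappa^{-4}s_nq$. By Chebyshev's inequality, both error probabilities are at most
$$
C\Big(\frac{n^2}{s_n^2q}+\frac T{s_nq}\Big)\le C\Big(\frac{s_*^2}{s_n^2}+\frac{s_*}{s_n}\Big)\to0.
$$

Suppose next that $s_*=n^2/T$. Let $S$ be $XX'/T$ with its diagonal set to zero. Each entry has variance at most $C/T$, so $\mathbb E\|S-\mathbb ES\|_F^2\le Cs_*$. Under $H_0$, $\mathbb ES=0$, and in general $\|\mathbb ES\|_F\ge\kappa^{-2}\sqrt s$.

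Reject when $\|S\|_F>\kappa^{-2}\sqrt{s_n}/2$. By Markov's inequality, both error probabilities are $O(s_*/s_n)$.

If $s_*=n$, the set of alternatives is eventually empty and there is nothing to prove.

*(b)* Use Step 1 of Appendix C with $\theta=2cs_*/n$. Then $\theta\sqrt q\le2c$ and $\eta^2\le36c$. For small $c$, (C.1) and Lemma C.1(a) give
$$
\beta_n(\psi;s_n,I_T)\le\alpha+(\mathbb E_0L^2-1)^{1/2}+o(1)\le\alpha+(e^{4Cc^2}-1)^{1/2}+o(1).
$$
Choose $c$ so that the middle term is at most $\delta$. ∎

### E. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** The coordinates of $Y$ are centered Gaussian quadratic forms whose matrices $U\otimes B_a$ have bounded operator norm. Their covariance matrix is $2\operatorname{Tr}(U^2)\Omega$, which is of order $n$. Hence $Y$ is asymptotically normal.

The matrix $\sum_iy_iy_i'$ has mean $2\Omega\sum_iU_{ii}^2$. By Mehler's formula, its entries have variance $O(\sum_{i,j}\rho_{ij}^2)=O(n)$. Thus $\mathcal J/\bar\phi(U)\to_d\chi_q^2$ along every parameter sequence. This proves the assertions about $\mathcal J$.

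For the bound, reduce to $\Gamma_0=I_T$ and fix $\theta\in(\varphi-1,\varphi-2/3)$. Let $d=\lfloor n/(4\theta)\rfloor$, let $\Xi$ be an $n\times d$ standard Gaussian matrix, and put
$$
U=(I_n+\Xi\Xi'/d)/2.
$$
The standard Wishart limits give, in probability,
$$
\bar\phi(U)\to1+\theta>\varphi,\qquad \|U\|_{op}\to1+2\sqrt\theta+2\theta<\kappa.
$$
Also, $U_{ii}\ge1/2$. So $U$ belongs to the alternative with probability tending to one.

By Lemma 3, $U^{1/2}Z$ has the law of $ZA^{1/2}$, where $A$ is the leading $T\times T$ block of $U$. Since $T$ is fixed, pointwise convergence of the standardized Wishart density shows that $\sqrt n(A-I_T)$ converges to $\sqrt{2\theta}\,G_T$ in total variation.

We may therefore use $\Gamma$, $H$, $Q_0$, and $Q_1$ from Appendix C, now conditioning $H$ and $G_T-H$ on having norm at most $n^{1/4}$. Given $(\Gamma,H)$, Taylor expansion shows that the log likelihood ratio is
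$$
\sqrt\theta\,\langle H,\zeta_n\rangle-\theta\|H\|_F^2/2+o_P(1),\qquad \zeta_n=Y/\sqrt{2n}\to_dN(0,I_q)\ \text{under }Q_0.
$$
The limiting ratio has mean one, so the ratios are uniformly integrable.

Pass to a subsequence along which $(\psi,\zeta_n)$ converges in law under $Q_0$, and integrate out $H$. The limiting ratio becomes that of $N(0,(1+\theta)I_q)$ to $N(0,I_q)$. The Neyman–Pearson lemma bounds the limiting power by $\Pr\{(1+\theta)\chi_q^2>\chi^2_{q,\alpha}\}$. Let $\theta\downarrow\varphi-1$. ∎

**Proof of Proposition 2.** Suppose that $\psi$ attains the envelope uniformly over $\mathcal G(\kappa_0)$ along a subsequence. Write $X=(x,X_2)$, where $x$ is the first column.

*Step 1: Invariance.* Average $\psi$ over right multiplication of $X_2$ by orthogonal matrices. This preserves the level and cannot lower the worst-case power over $\mathcal G(\kappa_0)$. We may thus assume that $\psi$ is a function of $x$ and $N=X_2X_2'/n$.

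Let $\Gamma_0=\operatorname{diag}(1,\Sigma)$, where $\Sigma$ is diagonal, with $\lfloor q/2\rfloor$ entries equal to $\kappa_0$ and the others equal to one. Work under the law $Q_0$ of Appendix C for this $\Gamma_0$. By (C.4),
$$
\psi-1\{\xi>z_\alpha\}\to0\quad\text{in probability}.
$$

Put $B=X_2\Sigma^{-1}X_2'/n$ and $B^\circ=B-n^{-1}\operatorname{Tr}(B)I_n$. For this space $\mathcal L$,
$$
\xi=(2q)^{-1/2}\sum_{i\ne j}X_{i1}X_{j1}B_{ij}=(2q)^{-1/2}x'B^\circ x+o_P(1).
$$
The second equality holds because the diagonal of $B^\circ$ has zero trace and Frobenius norm $O_P(1)$.

*Step 2: A second copy of the statistic.* Conditionally on the random temporal covariance matrix, $x$ is independent of $(B,N)$. The conditional law of $(B,N)$ is invariant under simultaneous orthogonal conjugation. The law of $B$ given $N$ is therefore invariant under conjugation by orthogonal matrices that commute with $N$.

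Let $V$ be a measurable orthogonal matrix of eigenvectors of $N$. Let $S$ be an independent diagonal matrix of random signs, and put $O=VSV'$. Then $(x,N,OBO')$ has the same law as $(x,N,B)$. Consequently,
$$
\psi-1\{\tilde\xi>z_\alpha\}\to0\quad\text{in probability},\qquad \tilde\xi=(2q)^{-1/2}x'OB^\circ O'x.
$$

We have $\|B^\circ\|_{op}=O_P(1)$ and $\|B^\circ\|_F^2/q\to1$ in probability. Conditionally on the matrices, $(\xi,\tilde\xi)$ is therefore asymptotically bivariate normal with unit variances. The variance of the difference is asymptotically
$$
d_n=\|B-OBO'\|_F^2/q.
$$
The two indicators agree with probability tending to one, so $d_n\to0$ in probability. Since $d_n\le4\|B^\circ\|_F^2/q$, its average $\mathbb E_Sd_n$ over the signs also tends to zero in probability.

*Step 3: Contradiction.* Direct calculation gives
$$
\mathbb E_Sd_n=\frac2q\sum_{i\ne j}(V'BV)_{ij}^2\ge\frac{2\|BN-NB\|_F^2}{q\|N\|_{op}^2}.
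$$
Up to errors that are $o_P(1)$ in operator norm, $B=W_1+W_2$ and $N=W_1+\kappa_0W_2$. Here $W_j=Z_jZ_j'/n$, where $Z_1$ and $Z_2$ are independent standard Gaussian matrices with $q/2+O(1)$ columns.

Wick's formula gives $n^{-1}\mathbb E\|W_1W_2-W_2W_1\|_F^2\to\lambda_0^2/2$. The Poincaré inequality shows that the variance of this normalized squared norm tends to zero. Hence
$$
n^{-1}\|BN-NB\|_F^2\to(\kappa_0-1)^2\lambda_0^2/2>0\quad\text{in probability}.
$$
Since $\|N\|_{op}=O_P(1)$, this contradicts Step 2. ∎
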